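\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\LSHE}{\mathrm{LSHE}}

\title{Unique Entity Estimation by Counting Duplicates:\\
A Short Proof of the Mean and Variance Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unique entity estimation asks how many distinct individuals appear in a database that contains duplicates. Chen, Shrivastava, and Steorts introduced an estimator that inspects only a sample of record pairs. Their main theorem says that it is unbiased and gives its exact variance. We give a short proof of that theorem. Each entity with at most three records contributes its number of records minus a correction that takes at most three values. The mean of the correction is a one-line calculation, and its variance comes from a quadratic that vanishes at two of the three values. No covariance is computed. We also show, without differentiating, that the variance decreases with the sampling probability.
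\end{abstract}

\section{Introduction}

Casualty lists from the Syrian conflict overlap, so the number of records exceeds the number of documented victims. The lists are also too long for every pair of records to be compared. \citet{css} therefore sample pairs by locality sensitive hashing, link the pairs that match, and correct for the links that were missed. They call the result the Locality Sensitive Hashing Estimator (LSHE). Its statistical justification is their Theorem~1, which gives its mean and variance.

This note reproves that theorem, with three goals:
\begin{enumerate}
\item Both conclusions should be obtained exactly, for every sampling probability and under the original assumptions.
\item The proof should explain the weights in the estimator.
\item Every calculation should be short enough to display in full.
\end{enumerate}

\subsection{Related Work}

The closest work is the original proof, in Appendix~B of the arXiv version of \citet{css}. It is the only earlier proof we have seen, and our comparisons refer to that version. The estimator, both theorems below, and the division of a sampled triangle into three cases are due to those authors.

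\citet{goodman} estimated the number of classes in a population, and \citet{frank} estimated the number of components of a forest or a union of cliques from an induced subgraph. \citet{kw} extended Frank's results to chordal graphs. These papers sample vertices, whereas LSHE samples edges, so their formulas do not apply here.

Our tools are standard. Splitting an estimator into independent contributions, one per class, is a familiar step in this literature; see \citet[Section~4.3]{kw} and \citet{wy}. Counting records minus duplicates parallels Frank's use of vertices minus edges for forests. The weight $1/p$ is that of \citet{ht}. The quadratic in our variance calculation is the one behind the variance bound of \citet{bd}. We apply these ideas to LSHE, but do not rely on any result from these papers.

Section~\ref{sec:challenge} describes where the simplification comes from. Section~\ref{sec:main} defines the estimator and states the theorems, and Section~\ref{sec:disc} discusses their scope. The complete proofs are in Appendix~\ref{sec:proofs}.

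\subsection{Challenges and Proposed Solution}
\label{sec:challenge}

LSHE is a linear combination of the numbers of observed components of each size, and these numbers are correlated. The original proof expands them in four families of indicators. It evaluates three expectations, four variances, and three covariances, and then simplifies a sum of rational functions whose numerators have degree up to nine.

\textbf{Our Contributions:} We group the terms by true entity and record only the number of duplicates that LSHE subtracts for each. The grouping removes the covariances. The subtraction makes one outcome zero, so that unbiasedness for an entity with three records becomes $3q^2+(2-3q^2)=2$, where $q$ is the probability of missing a link. The variance then requires a single outcome to be evaluated, and the last simplification is a difference of polynomials of degree at most two.

\section{Unique Entity Estimation}
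\label{sec:main}

This section fixes the notation, works through one example, and then states the assumptions and the results.

\subsection{Notation}

Let $G^*$ be the graph on $M$ records in which two records are adjacent when they describe the same entity. It is a disjoint union of $n$ cliques, and $n$ is to be estimated. The observed graph $G'$ has the same vertices and a random subset of the edges. Write $n_i^*$ and $n_i'$ for the numbers of components with $i$ vertices in $G^*$ and $G'$. A component of either graph is \emph{small} if it has at most three vertices, and \emph{large} otherwise. By a clique we always mean a component of $G^*$.

Fix $p\in(0,1]$ and put $q=1-p$. The probability of at least two successes in three independent trials with success probability $p$ is
\begin{equation}\label{eq:r}
r=p^2(3-2p)=1-q^3-3pq^2 .
\end{equation}

\subsection{Illustrative Example}
\label{sec:example}

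Suppose one person has three records, two of which are therefore redundant. Let each of the three links be found independently with probability $1/2$. The estimator defined below starts from $3$ and subtracts $0$, $2$, or $5/2$ when it finds no link, one link, or at least two links. These cases have probabilities $1/8$, $3/8$, and $1/2$. On average it subtracts $3/4+5/4=2$, the number of redundant records.

\subsection{The Unique Entity Estimator}

The estimator of \citet{css} is
\begin{equation}\label{eq:lshe}
\LSHE=n_1'+\frac{2p-1}{p}\,n_2'
+\frac{1-6p(1-p)^2}{p^2(3-2p)}\,n_3'+\sum_{i=4}^{M}n_i' .
\end{equation}

\noindent\textbf{Assumption 1:} The edges of the small cliques are retained in $G'$ independently, each with probability $p$.

\smallskip
\noindent\textbf{Assumption 2:} $n_i'=n_i^*$ for all $i\ge4$.

\smallskip
\noindent\textbf{Remark:} Assumption~2 is the stated hypothesis of the original theorem. Assumption~1 is its sampling model: independence is used there both in the probabilities for a triangle and in the covariance calculation. It cannot simply be dropped. If the three links in Section~\ref{sec:example} were found all together or not at all, with probability $1/2$ each way, the mean of LSHE would be $7/4$ instead of $1$.

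One may also sample \emph{all} edges independently and condition on the event in Assumption~2. That event has positive probability and depends only on edges of large cliques, so Assumption~1 survives the conditioning. The results below cover this reading too.

\subsection{Properties of LSHE}

The first result is the main theorem of \citet{css}.

\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2,
\begin{align}
\E[\LSHE]&=n,\label{eq:mean}\\
\V[\LSHE]&=n_3^*\,\frac{(1-p)^2(3p^2-p+1)}{p^2(3-2p)}
+n_2^*\,\frac{1-p}{p}.\label{eq:var}
\end{align}
\end{theorem}

The second is their Theorem~2, which says that finding more links improves the estimate.

\begin{theorem}\label{thm:mono}
The variance \eqref{eq:var} is nonincreasing in $p\in(0,1]$. It is strictly decreasing if $n_2^*+n_3^*>0$.
\end{theorem}

Appendices~\ref{sec:exp} and~\ref{sec:var} prove Theorem~\ref{thm:main}, and Appendix~\ref{sec:mono} proves Theorem~\ref{thm:mono}.

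\section{Discussion}
\label{sec:disc}

Counting duplicates explains the weights in \eqref{eq:lshe}. An entity with two records has one duplicate, detected with probability $p$, so an observed pair must be charged $1/p$. The same charge, applied to a triangle that has broken into a pair and a singleton, accounts on average for $3q^2$ of its two duplicates. An observed triple must supply the rest, so it is charged $(2-3q^2)/r$.

The scope of the theorem is unchanged. It treats $p$ as known and the match labels as correct. For a particular hashing scheme, independence and a common value of $p$ remain modeling assumptions, as does the survival of the large cliques.

\appendix
\section{Proofs}
\label{sec:proofs}

We first write the error of LSHE as a sum over the small cliques. Write the weights of $n_1',n_2',n_3'$ in \eqref{eq:lshe} as $1$, $2-1/p$, and $3-c$. This defines $c$, and \eqref{eq:r} gives
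\begin{equation}\label{eq:c}
rc=3r-1+6pq^2=2-3q^3-3pq^2=2-3q^2 .
\end{equation}
Every component of $G'$ lies inside one clique. The components inside a small clique $C$ have total weight $|C|-D_C$, where
\[
D_C=\begin{cases}
0 & \text{if $C$ retains no edge},\\
1/p & \text{if $C$ retains exactly one edge},\\
c & \text{if $C$ retains two or three edges}.
\end{cases}
\]
The large components of $G'$ lie inside the large cliques. By Assumption~2 they have as many vertices in total as those cliques, so they cover them. The large cliques therefore contribute exactly $\sum_{i\ge4}n_i'=\sum_{i\ge4}n_i^*$ to LSHE, and
\begin{equation}\label{eq:sum}
\LSHE-n=\sum_{C\text{ small}}\bigl(|C|-1-D_C\bigr).
\end{equation}
The summands depend on disjoint sets of edges, so they are independent by Assumption~1.

\subsection{Expectation}
\label{sec:exp}

A singleton has $D_C=0$, and a pair has $\E[D_C]=p\cdot(1/p)=1$. For a triangle, \eqref{eq:c} gives
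\[
\E[D_C]=3pq^2\cdot\frac1p+rc=3q^2+(2-3q^2)=2 .
\]
Every summand in \eqref{eq:sum} thus has mean zero, which proves \eqref{eq:mean}.

\subsection{Variance}
\label{sec:var}

A singleton has $\V[D_C]=0$, and a pair has $\V[D_C]=1/p-1=q/p$. For a triangle, write $D=D_C$. The product $D(c-D)$ is zero unless exactly one edge is retained. Since $\E[D]=2$,
\[
\V[D]=2(c-2)-\E[D(c-D)]=2(c-2)-3q^2(c-1/p).
\]
By \eqref{eq:c} and \eqref{eq:r},
\begin{align*}
r(c-2)&=2(1-r)-3q^2=q^2(2q+6p-3)=q^2(4p-1),\\
r(c-1/p)&=2-3q^2-p(3-2p)=3p-p^2-1 .
\end{align*}
Hence
\[
r\,\V[D]=q^2\bigl[\,2(4p-1)-3(3p-p^2-1)\,\bigr]=q^2(3p^2-p+1).
\]
Adding the variances of the $n_3^*$ triangles and the $n_2^*$ pairs in \eqref{eq:sum} gives \eqref{eq:var}. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Variance Monotonicity}
\label{sec:mono}

Since $3p^2-p+1=3p^2+q$ and $3-2p=1+2q$, formula \eqref{eq:var} reads
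\[
\V[\LSHE]=n_3^*\,\frac{q}{1+2q}\left(3q+\Bigl(\frac qp\Bigr)^{2}\right)+n_2^*\,\frac qp .
\]
Each of $q$, $q/p$, and $q/(1+2q)$ is nonnegative and strictly decreasing in $p\in(0,1]$. The coefficients of $n_3^*$ and $n_2^*$ are therefore strictly decreasing, which proves Theorem~\ref{thm:mono}. \qed

\end{document}
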